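# A Short Proof of Descent for Federated Self-Supervised Encoder Training on Noisy Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akram, Chen, and Vikalo proved descent guarantees for proximal federated training of a causal CNN encoder with a triplet loss on noisy I/Q data. We give a short, self-contained proof of these guarantees for both ReLU and smooth activations. One recursion controls the encoder, and one rearranged inequality shows that a communication round is a gradient step with bounded error. The proof needs no exact local minimizers, no weak-convexity constant, and no joint smoothness estimate for the triplet loss. The resulting bound is at least as strong as the original in every term, and the required proximal coefficient is linear rather than quadratic in the client dissimilarity.

## I. Introduction

Wireless receivers collect far more I/Q data than can be labeled or sent to a server. FedSSL-AMC [1] uses such data for automatic modulation classification by training a shared encoder across clients with a contrastive loss. Its main theoretical result bounds the change in the *clean* global objective over one round in which heterogeneous clients inexactly solve proximal problems on *noisy* signals. The result has a ReLU version [1, Thm. 2] and a version for smooth activations [1, Thm. 4], whose error vanishes at high signal-to-noise ratio (SNR).

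The proximal scheme and its inexactness and dissimilarity conditions come from FedProx [2]. Yuan and Li [3] analyze FedProx for smooth Lipschitz losses with neither a dissimilarity condition nor a separate weak-convexity hypothesis, under a different accuracy criterion. Gradient methods with relative error go back to Polyak [4], and Ajalloeian and Stich [5] treat relative and absolute bias together. Closest to our viewpoint, Li and Richtárik [6] interpret inexact FedProx on convex problems as biased gradient descent on an average of Moreau envelopes. Layer-by-layer perturbation bounds for neural networks are also standard [7].

The proof in [1] passes through six lemmas, two corollaries, and two gradient-norm theorems. It then follows [2] in comparing each local solution with the exact minimizer of a strongly convex subproblem. We instead apply the biased-gradient viewpoint of [4]–[6] directly to the clean objective, and we estimate the loss one pair of signals at a time. No result from these papers is assumed.

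Our contributions are as follows:

- **A shorter proof:** Both versions of the theorem follow from two elementary lemmas and one paragraph for each type of activation.
- **Stronger constants:** Our inequality implies the explicit bounds in the appendix of [1], as well as their order-of-magnitude forms.
- **A complete smooth case:** We prove the Jacobian regularity stated without proof in [1, Lemma 5], and we account for the nonzero value of Softplus at the origin.

Section II describes the model, Section III states the results, Section IV compares them with [1], and Section V concludes. The proofs are in the appendix.

## II. Federated Self-Supervised Training Model

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

### A. Encoder and triplet loss

The encoder has $\Psi$ layers and parameters $\Theta=(\theta_1,\dots,\theta_\Psi)$. On an input $x$ of length $T$, it computes
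$$
r_0=x,\qquad r_l=\varphi\big(W_l(\theta_l)r_{l-1}\big),\qquad f(x;\Theta)=r_\Psi .
$$
Here $W_l(\theta_l)$ is the matrix of a zero-padded, dilated convolution with kernel size $\chi$, at most $\hat c$ input channels, and output length $T_l$. Thus $\theta_l$ holds one filter per output channel. That channel consists of the inner products of the filter with $T_l$ patches of $r_{l-1}$, each having at most $\hat c\chi$ entries.

The activation $\varphi$ acts entrywise and is $\lambda$-Lipschitz with $\lambda\ge1$. For ReLU and Softplus, $\lambda=1$. Nothing below changes if the last activation is omitted.

Let $\sigma$ be the sigmoid. Since $-\log\sigma(s)=\log(1+e^{-s})$, the triplet loss with $K\ge1$ negative samples is a sum of $K+1$ pair losses:
$$
\ell_-(x^{ref},x^{pos})+\sum_{k=1}^K\ell_+(x^{ref},x_k^{neg}),
\qquad
\ell_\pm(x,y)=\log\big(1+e^{\pm\langle f(x;\Theta),f(y;\Theta)\rangle}\big).
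\tag{1}
$$

### B. Proximal federated training

Let $\mathcal L_c(\Theta)$ and $\mathcal L_c^{\rm clean}(\Theta)$ be the expectations of (1) over the data of client $c$, with and without additive noise. Write $\mathbb E_c$ for a fixed weighted average over clients, such as the uniform one. The clean global objective is $F=\mathbb E_c[\mathcal L_c^{\rm clean}]$.

In round $t$, every client returns an approximate minimizer $\Theta_c^{t+1}$ of
$$
\mathcal L_c(\Theta)+\frac\mu2\|\Theta-\Theta^t\|^2,
$$
and the server sets $\Theta^{t+1}=\mathbb E_c[\Theta_c^{t+1}]$. We abbreviate
$$
g=\nabla F(\Theta^t),\qquad g_c=\nabla\mathcal L_c(\Theta^t),\qquad
g_c^{\rm clean}=\nabla\mathcal L_c^{\rm clean}(\Theta^t),\qquad d_c=\Theta_c^{t+1}-\Theta^t .
$$

## III. Analysis of Proximal Encoder Training

### A. Assumptions and supporting lemmas

We work under the hypotheses of [1], omitting those we do not need. Our $F,\mu,\eta,B,L$ are written there as $\mathcal L_{\rm global},\mu_{\rm prox},\eta_{\rm ie},B_{\rm diss},L^{\rm all}_{\rm loss}$. Let $P$ be the signal power and $\gamma$ the SNR.

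**Assumption 1.** Clean and noisy signals are clipped entrywise at $\zeta\sqrt P$, so encoder inputs lie in a cube $\mathcal X$. The noise $n$ added to each sequence satisfies $\mathbb E\|n\|^2\le\nu^2$, where $\nu=\sqrt{TP/\gamma}$.

**Assumption 2.** The iterate $\Theta^t$ lies in the compact convex set
$$
\mathcal W=\{\Theta:\ \|\theta_l\|_\infty\le R,\ \|W_l(\theta_l)\|\le R_{\rm mat}\ \text{for all } l\}.
$$

**Assumption 3.** The objectives $\mathcal L_c$ and $F$ have $L$-Lipschitz gradients on a convex set containing $\Theta^t$ and all $\Theta_c^{t+1}$.

In [1], the smoothness of $F$ is noted before Assumption 6 and used in the last step of the proof of Theorem 2.

**Assumption 4.** For some $\eta\in[0,1]$, every client satisfies
$$
\|\nabla\mathcal L_c(\Theta_c^{t+1})+\mu d_c\|\le\eta\|g_c\|.
$$

**Assumption 5.** The clean gradients exist at $\Theta^t$ and satisfy $\mathbb E_c\|g_c^{\rm clean}\|^2\le B^2\|g\|^2$, where $B\eta<1$.

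We take $B\ge1$, which Jensen's inequality forces unless $g=0$. The degenerate case $B<1$ is covered after the proof of Lemma 2.

Define $A_0=\zeta\sqrt P$ and $A_l=|\varphi(0)|+\lambda\hat c\chi R\,A_{l-1}$, and put
$$
L_x=(\lambda R_{\rm mat})^\Psi,\qquad
L_\theta(l)=\lambda\sqrt{T_l\hat c\chi}\,A_{l-1}(\lambda R_{\rm mat})^{\Psi-l},
$$
$$
S=\sum_{l=1}^\Psi L_\theta(l),\qquad Z=\max_{\mathcal X\times\mathcal W}\|f\|.
$$

**Lemma 1.** *For $x,x'\in\mathcal X$ and $\Theta,\Theta'\in\mathcal W$, we have $\|r_l\|_\infty\le A_l$ and*
$$
\|f(x;\Theta)-f(x';\Theta')\|\le L_x\|x-x'\|+\sum_{l=1}^\Psi L_\theta(l)\|\theta_l-\theta_l'\|.
$$
*In particular, $f$ is $S$-Lipschitz in $\Theta$, and $Z\le\sqrt m\,A_\Psi$ if the output has $m$ entries.*

The second lemma involves the encoder and the noise only through a bound $\delta$ on the gradient bias. Set
$$
\mu_0=\frac{(B+3/2)L}{1-B\eta}.
$$

**Lemma 2.** *Let Assumptions 3–5 hold, and suppose that $\|g_c-g_c^{\rm clean}\|\le\delta$ for every $c$. Then, for all $\mu\ge\mu_0$,*
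$$
F(\Theta^{t+1})\le F(\Theta^t)
-\left(\frac{1-B\eta}{\mu}-\frac{(B+3/2)L}{\mu^2}\right)\|g\|^2
+\frac{1+\eta}{\mu}\,\delta\|g\|+\frac{4L}{\mu^2}\,\delta^2 .
\tag{2}
$$
*In particular, for all $\mu\ge2\mu_0$,*
$$
F(\Theta^{t+1})\le F(\Theta^t)-\frac{1-B\eta}{2\mu}\|g\|^2+\frac{2\delta\|g\|+\delta^2}{\mu}.
\tag{3}
$$

### B. Results for ReLU activation

**Theorem 1.** *Let Assumptions 1–5 hold with $\varphi=\mathrm{ReLU}$. At every SNR, (2) holds for $\mu\ge\mu_0$ and (3) holds for $\mu\ge2\mu_0$, with*
$$
\delta=4(K+1)ZS .
$$

### C. Results for Softplus and other smooth activations

**Theorem 2.** *Let Assumptions 1–5 hold with $\varphi$ twice continuously differentiable. There is a constant $\Gamma_J$ such that, for every $l$ and every $\Theta\in\mathcal W$, the Jacobian $\partial f/\partial\theta_l$ is $\Gamma_J$-Lipschitz in $x\in\mathcal X$. For any such constant and at every SNR, (2) holds for $\mu\ge\mu_0$ and (3) holds for $\mu\ge2\mu_0$, with*
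$$
\delta=2(K+1)H\sqrt{TP/\gamma},\qquad
H=\sqrt\Psi\,\Gamma_JZ+SL_x\left(1+\frac{Z^2}{2}\right).
$$

With these two values of $\delta$, inequality (3) gives Theorems 2 and 4 of [1], respectively. In the smooth case its error terms are $\mu^{-1}\mathcal O(\gamma^{-1/2}P^{1/2})\|g\|$ and $\mu^{-1}\mathcal O(\gamma^{-1}P)$. As in [1], the hidden constants depend on the architecture and the clipping level.

## IV. Comparison with the Original Bounds

### A. Explicit constants

Let $L_->0$ be the weak-convexity constant of [1], and let $\bar\mu=\mu-L_->0$. The explicit inequalities in the appendix of [1] both have the form
$$
F(\Theta^{t+1})\le F(\Theta^t)-\rho\|g\|^2
+\frac{1+\eta}{\mu}\Big(1+\frac L{\bar\mu}\Big)(a+b)\|g\|
+\frac{L(1+\eta)^2}{\bar\mu^2}\Big(3a^2+\frac32b^2\Big),
\tag{4}
$$
where
$$
\rho=\frac{1-B\eta}{\mu}-\frac{BL(1+\eta)}{\mu\bar\mu}-\frac{3B^2L(1+\eta)^2}{2\bar\mu^2},
\qquad b=(K+2)^{3/2}\,\Gamma L_xS\nu .
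$$
For ReLU, $a=2(K+2)GS$. For smooth activations, $a=(K+2)\Psi\Gamma_JG\nu$. The constants $G$ and $\Gamma$ are computed in [1] from upper bounds on the output norm, and they satisfy
$$
G\ge(K+1)Z,\qquad \Gamma\ge\sqrt{K+2}\,(K+1)(1+Z^2).
$$

Since $\bar\mu\le\mu$ and $B\ge1$, the descent coefficient in (2) is at least $\rho$. In particular, $\rho\ge0$ implies $\mu\ge\mu_0$.

Since $K\ge1$, Theorem 1 has $\delta\le\frac23a$ and Theorem 2 has $\delta\le\frac23a+\frac29b$. In both cases $\delta\le a+b$, and Cauchy–Schwarz gives
$$
4\delta^2\le\Big(\frac{16}{27}+\frac{32}{243}\Big)\Big(3a^2+\frac32b^2\Big)\le3a^2+\frac32b^2 .
$$
Thus (2) implies (4) term by term whenever $\rho\ge0$, and hence for all sufficiently large $\mu$.

In writing (4) we made two corrections to the printed formulas. The $b^2$ term in [1] lacks the factor $L$. Also, [1] reuses the ReLU values of $A_l$ for Softplus, although $\operatorname{Softplus}(0)=\log2$.

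The printed formulas follow from our results as well. When $\delta\le\frac23a$, the comparison needs none of the terms containing $b$. This condition always holds for ReLU. For smooth activations, [1] asserts only that some $\Gamma_J$ exists, so the value used in $a$ can be enlarged, independently of $\gamma$, until the condition holds.

### B. Size of the proximal coefficient

The condition $\rho>0$ requires $\mu>\frac32B^2L/(1-B\eta)$, whereas $\mu_0$ has a numerator linear in $B$. Appendix B shows that linear growth is necessary in Lemma 2.

### C. Gradient-norm bounds

Our proof does not use the intermediate Theorems 1 and 3 of [1], but it recovers them. Apply the proofs of our Theorems 1 and 2 to one triplet and one block $\theta_l$, wherever the gradients exist. This replaces $S$ by $L_\theta(l)$ and removes the factor $\sqrt\Psi$.

Let $a_l$ and $b_l$ be $a$ and $b$ with $S$ replaced by $L_\theta(l)$ and the factor $\Psi$ removed. By Minkowski's inequality, the noise changes the layer-$l$ gradient by at most $a_l+b_l$ in root mean square. The four bounds in each of those theorems then follow from the triangle inequality, the inequality $(u+v)^2\le2u^2+2v^2$, and summation over layers.

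## V. Conclusion

A round of inexact proximal training is a gradient step on the clean objective with two errors: a relative error from the local solves and an absolute error from the signal noise. Bounding these directly gives the guarantees of [1] with fewer steps and better constants. Like the original results, ours concern the proximal variant under full participation. The FedAvg procedure used in the experiments of [1] would need a separate analysis.

## Appendix Outline

- Appendix A contains the complete proofs of both lemmas and both theorems.
- Appendix B gives two complements that those proofs do not use.

## Appendix A. Proofs of Theoretical Results

### A. Proofs of supporting lemmas

**Proof of Lemma 1.** Each entry of $W_l(\theta_l)r_{l-1}$ has magnitude at most $\hat c\chi R\|r_{l-1}\|_\infty$. Since $|\varphi(u)|\le|\varphi(0)|+\lambda|u|$, induction gives $\|r_l\|_\infty\le A_l$.

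Let $r_l'$ be the activations for $(x';\Theta')$. The pre-activations at layer $l$ differ by
$$
W_l(\theta_l)(r_{l-1}-r'_{l-1})+W_l(\theta_l-\theta_l')r'_{l-1}.
$$
Each filter meets $T_l$ patches of $r'_{l-1}$, and each patch has norm at most $\sqrt{\hat c\chi}\,A_{l-1}$. Applying Cauchy–Schwarz to the second term gives
$$
\|r_l-r_l'\|\le\lambda R_{\rm mat}\|r_{l-1}-r'_{l-1}\|+\lambda\sqrt{T_l\hat c\chi}\,A_{l-1}\|\theta_l-\theta_l'\|.
$$
Iterating over $l$ proves the lemma. ∎

Below we use Lipschitz constants on $\mathcal W$, formed from $S$ and $Z$, as bounds on derivatives in $\Theta$. This is valid at boundary points too. Indeed, $\mathcal W$ lies in the interior of $(1+\varepsilon)\mathcal W$, and the values of $S$ and $Z$ for that set converge to those for $\mathcal W$ as $\varepsilon\downarrow0$.

**Proof of Lemma 2.** Put $\tau=L/\mu$ and $\kappa=(\eta+\tau)/(1-\tau)$. The condition $\mu\ge\mu_0$ implies $B\eta+(B+1)\tau\le1$. Hence $\tau<1$ and $\kappa\le\kappa B\le1$.

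Write the local step as $\mu d_c=-g_c+e_c$. By Assumptions 4 and 3,
$$
\|e_c\|\le\eta\|g_c\|+L\|d_c\|\le\eta\|g_c\|+\tau\big(\|g_c\|+\|e_c\|\big),
$$
so $\|e_c\|\le\kappa\|g_c\|$.

Averaging over clients gives $\mu(\Theta^{t+1}-\Theta^t)=-g+e$, where $e=\mathbb E_c[e_c+g_c^{\rm clean}-g_c]$. Assumption 5 and Jensen's inequality give $\mathbb E_c\|g_c\|\le B\|g\|+\delta$. Therefore
$$
\|e\|\le\kappa B\|g\|+(1+\kappa)\delta\le\|g\|+2\delta .
\tag{5}
$$

The quadratic upper bound for the $L$-smooth function $F$ now reads
$$
\begin{aligned}
\mu\big(F(\Theta^{t+1})-F(\Theta^t)\big)
&\le\langle g,e-g\rangle+\frac\tau2\|e-g\|^2\\
&=-\Big(1-\frac\tau2\Big)\|g\|^2+(1-\tau)\langle g,e\rangle+\frac\tau2\|e\|^2 .
\end{aligned}
\tag{6}
$$
By the first bound in (5), the middle term is at most $(\eta+\tau)B\|g\|^2+(1+\eta)\delta\|g\|$. By the second, the last term is at most $\tau\|g\|^2+4\tau\delta^2$. Adding these estimates gives (2).

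If $\mu\ge2\mu_0$, then $(B+3/2)\tau\le(1-B\eta)/2$ and $4\tau\le1$, which gives (3). ∎

In the degenerate case $B<1$, all clean gradients of positive weight vanish and $g=0$. For $\mu\ge4L$, the first bound in (5) gives $\|e\|\le8\delta/3$. Then (6) again yields (2) and (3).

### B. Proof of Theorem 1

By Lemma 1, the score $\langle f(x;\Theta),f(y;\Theta)\rangle$ is $2ZS$-Lipschitz in $\Theta\in\mathcal W$. The functions $s\mapsto\log(1+e^{\pm s})$ are $1$-Lipschitz. Hence the loss (1) is $2(K+1)ZS$-Lipschitz in $\Theta$, and so are its expectations $\mathcal L_c$ and $\mathcal L_c^{\rm clean}$. Consequently,
$$
\|g_c-g_c^{\rm clean}\|\le\|g_c\|+\|g_c^{\rm clean}\|\le4(K+1)ZS,
$$
and Lemma 2 applies. ∎

### C. Proof of Theorem 2

The encoder is jointly $C^2$ in $(x,\Theta)$. Its mixed second derivatives are therefore bounded on the compact convex set $\mathcal X\times\mathcal W$, which proves that $\Gamma_J$ exists. The full Jacobian $J(x)=\partial_\Theta f(x;\Theta^t)$ has $\Psi$ blocks, so it is $\sqrt\Psi\,\Gamma_J$-Lipschitz. By Lemma 1, $\|J(x)\|\le S$.

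At $\Theta^t$, the gradient of a pair loss is
$$
\nabla_\Theta\ell_\pm(x,y)=\pm\,\sigma\big(\pm\langle f(x),f(y)\rangle\big)\,\big[J(x)^Tf(y)+J(y)^Tf(x)\big].
$$
Fix $y$ and let $x$ vary in $\mathcal X$. The sigmoid factor is bounded by $1$ and is $\frac14ZL_x$-Lipschitz. The bracket is bounded by $2ZS$ and is $(\sqrt\Psi\,\Gamma_JZ+SL_x)$-Lipschitz. Their product is thus $H$-Lipschitz in $x$, and by symmetry in $y$.

Clipping does not increase distances. Adding noise vectors $n,n'$ to a pair therefore changes its gradient by at most $H(\|n\|+\|n'\|)$, which has expectation at most $2H\nu$. The gradients are bounded near $\Theta^t$, uniformly in the inputs, so differentiation commutes with expectation. Summing over the $K+1$ pairs in (1) gives
$$
\|g_c-g_c^{\rm clean}\|\le2(K+1)H\nu,
$$
and Lemma 2 applies. ∎

## Appendix B. Miscellaneous

### A. Necessity of linear growth in $B$

Take $\beta>1$ and two equally weighted scalar clients with objectives $(1\pm\beta)\theta\pm\frac L2\theta^2$. Let $\Theta^t=0$ and $\eta=\delta=0$. Then $F(\theta)=\theta$, and Assumption 5 holds with $B^2=1+\beta^2$. For $\mu>L$,
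$$
F(\Theta^{t+1})-F(\Theta^t)=-\frac12\left(\frac{1+\beta}{\mu+L}+\frac{1-\beta}{\mu-L}\right)=\frac{\beta L-\mu}{\mu^2-L^2}.
$$
The objective increases whenever $L<\mu<L\sqrt{B^2-1}$. For exact local solves, the threshold $(B+3/2)L$ in Lemma 2 is therefore asymptotically sharp as $B\to\infty$.

### B. Vanishing error for ReLU

The ReLU bias bound in Theorem 1 does not shrink with the noise, and the same is true in [1, Thm. 2]. Under an additional hypothesis, Landau's interpolation argument [8] removes this limitation.

Let $\epsilon=2(K+1)ZL_x\nu$ and $h=\sqrt{\epsilon/L}$. Suppose that the ball of radius $h$ about $\Theta^t$ lies in $\mathcal W$, and that every $\mathcal L_c$ and every $\mathcal L_c^{\rm clean}$ is $L$-smooth on it.

Each pair loss is $ZL_x$-Lipschitz in either input. Thus $D=\mathcal L_c-\mathcal L_c^{\rm clean}$ satisfies $|D|\le\epsilon$ on the ball, where it is also $2L$-smooth. For every unit vector $u$,
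$$
2h\langle\nabla D(\Theta^t),u\rangle\le D(\Theta^t+hu)-D(\Theta^t-hu)+2Lh^2\le4\epsilon .
$$
Lemma 2 therefore applies with $\delta=2\sqrt{L\epsilon}$. If $L$ does not depend on the SNR, this is $\mathcal O(\gamma^{-1/4})$.
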